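# SHARP CONDITIONS FOR MULTIPLIER RULES AND CHAIN RULES TO HOLD FOR ALMOST EVERY PERTURBATION

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Singular subgradients, Lagrange multiplier rules, calmness, generic optimality conditions, Sard's theorem.

## 1. INTRODUCTION

IN 1985, ROCKAFELLAR [14] derived a calculus for subgradients of lower semicontinuous functions from the study of perturbed problems such as

$$\text{minimize } f(x)+g(F(x)+u)\ \text{ over } x\in R^n. \tag{$P_u$}$$

Here and throughout, $f:R^n\to R\cup\{+\infty\}$ and $g:R^d\to R\cup\{+\infty\}$ are lower semicontinuous, and $F:R^n\to R^d$ is locally Lipschitzian. His multiplier rule requires either that the problem be calm or that it have no nonzero singular multiplier. Neither condition is easy to check before the solution is known. One would therefore like to know whether, for most $u$, they can be ignored.

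Two classical answers are available. Clarke [6, 7] showed that problems with only inequality constraints are calm for almost every right-hand side. Spingarn and Rockafellar [17] used Sard's theorem to show that, with $C^n$ constraints and a $C^2$ objective, the strong second-order conditions hold at all local minimizers for almost every right-hand side and linear perturbation of the objective. There are counterparts for semialgebraic data [4, 8], and [10] discusses such regularity assumptions in bilevel optimization. For $m$ general equations in $n$ unknowns, Sard's theorem asks for $n-m+1$ derivatives, and Whitney's example [18] shows that this dependence on $n$ is unavoidable.

This paper shows that the conclusions of the calculus hold almost everywhere much more widely than its hypotheses do, and finds where they stop holding.

(a) With no further assumption on $f,g,F$, the constraint qualification can be relaxed for almost every $u$. It suffices that the cone of singular multipliers meet *some hyperplane* only at the origin (theorem 3.2). For convex cones this condition cannot be weakened (theorem 7.1).

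(b) Consider a nonlinear program with locally Lipschitzian data, any number of inequalities, and $m$ equations. For almost every right-hand side, all its local minimizers have Lagrange multipliers, provided that $m\le1$ or that the equations are smooth of order

$$(n-m+2)/2, \tag{1.1}$$

about half of Sard's order. The result extends to every convex $g$. It also holds for semialgebraic $g$ when $F$ is smooth of order $n/2$ (theorem 4.1).

(c) Under the same hypotheses, for almost every $u$, a limiting chain rule holds at every point. It is an equation when $g$ is convex and $F$ is $C^1$ (theorem 5.1).

(d) If the data also have locally Lipschitzian derivatives and the objective is perturbed linearly, then almost always the constraint qualification itself holds at every local minimizer (theorem 6.1). In particular, the conclusion of [17] needs only $C^2$ data when there is at most one equation, whatever the dimension.

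(e) For $n>m\ge2$, the order (1.1) cannot be lowered (theorem 7.3). For $n>m\ge1$, calmness and the constraint qualification can both fail, for almost every $u$ in an open set, at any order below $n-m+1$ (theorem 7.4).

All the positive results concern finite dimensions and almost every parameter value. Their real-variable ingredient is a classical fact about Dini derivatives [16]. Such facts were used in critical point theory by Jeanjean and Toland [9], and to produce limiting subgradients along lines by Rifford [13]. Discarding only the critical values of corank at least two is a device used by Alberti, Bianchini and Crippa [1] for level sets of $C^{1,1/2}$ mappings $R^n\to R^{n-1}$. The smooth counterexamples adapt constructions of Whitney [18] and Kaufman [11].

We keep the notation of [14]. A vector $y$ is a *proximal subgradient* of a lower semicontinuous function $\varphi$ at $x$ if $\varphi(x)$ is finite and, for some $r$ and all $x'$ near $x$,

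$$\varphi(x')\ge\varphi(x)+y\cdot(x'-x)-r|x'-x|^2 .$$

Consider proximal subgradients $y^k$ at points $x^k\to x$ with $\varphi(x^k)\to\varphi(x)$. The limits of such $y^k$ form $\hat\partial\varphi(x)$, and the limits of $t_ky^k$ with $t_k\downarrow0$ form $\hat\partial^\infty\varphi(x)$. These are the general and horizon subgradients of [15]. They lie in Clarke's sets $\partial\varphi(x)$ and $\partial^\infty\varphi(x)$. The set $\partial\varphi(x)$ is empty exactly when $\hat\partial\varphi(x)$ is, and in that case [14, (1.15)]

$$\partial^\infty\varphi(x)=\operatorname{cl\,co}\hat\partial^\infty\varphi(x). \tag{1.2}$$

The *multipliers* and *singular multipliers* of $(P_u)$ at $x$ form the sets

$$\begin{aligned}
M(x,u)&:=\{y\in\hat\partial g(F(x)+u)\mid 0\in\hat\partial f(x)+\hat\partial(yF)(x)\},\\
M^\infty(x,u)&:=\{y\in\hat\partial^\infty g(F(x)+u)\mid 0\in\hat\partial^\infty f(x)+\hat\partial(yF)(x)\}.
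\end{aligned} \tag{1.3}$$

They are contained in the corresponding sets of [14, corollary 5.2.3]. The *constraint qualification* is the condition $M^\infty(x,u)=\{0\}$. The problem is *calm* at $\bar x$ if, for some $K$ and all $(x,u')$ near $(\bar x,u)$,

$$f(x)+g(F(x)+u')\ge f(\bar x)+g(F(\bar x)+u)-K|u'-u|.$$

Local minimizers are understood to have finite value. "Null" and "almost every" refer to Lebesgue measure. A *rational ball* is a closed ball with rational center and radius, and $\delta_C$ is the indicator of $C$. For $s=k+\theta>1$ with $k$ an integer and $0<\theta\le1$, a mapping is *smooth of order $s$* if it is $C^k$ and its $k$th derivatives are locally $\theta$-Hölder. For $s\le1$ the phrase means $C^1$.

## 2. TECHNICAL PRELIMINARIES

The results of this section are known or follow quickly from known ones. We use without comment that $\hat\partial\varphi$ is preserved under the limits that define it, and that $0\in\hat\partial\varphi(x)+\hat\partial\psi(x)$ when $\psi$ is locally Lipschitzian and $x$ is a local minimizer of $\varphi+\psi$ [15, 10.1 and 10.10].

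PROPOSITION 2.1. Let $E$ be a $d\times k$ matrix, and let $Q(x,t)=f(x)+g(F(x)+u+Et)$ be finite at $(\bar x,0)$. Suppose no nonzero $y\in M^\infty(\bar x,u)$ has $yE=0$. If $(0,\eta)\in\hat\partial Q(\bar x,0)$, then $\eta=yE$ for some $y\in M(\bar x,u)$. The same holds with $\hat\partial^\infty Q$ and $M^\infty$.

*Proof.* The chain rule [15, 10.49] concerns $\theta\circ\Xi$, with $\theta$ lower semicontinuous and $\Xi$ locally Lipschitzian. If no nonzero $\zeta\in\hat\partial^\infty\theta$ has $0\in\hat\partial(\zeta\Xi)$ at the point in question, then

$$\hat\partial(\theta\circ\Xi)\subset\bigcup_{\zeta\in\hat\partial\theta}\hat\partial(\zeta\Xi),\qquad
\hat\partial^\infty(\theta\circ\Xi)\subset\bigcup_{\zeta\in\hat\partial^\infty\theta}\hat\partial(\zeta\Xi). \tag{2.1}$$

Take $\theta(x,w)=f(x)+g(w)$ and $\Xi(x,t)=(x,F(x)+u+Et)$. By [15, 10.5], $\hat\partial\theta=\hat\partial f\times\hat\partial g$ and $\hat\partial^\infty\theta\subset\hat\partial^\infty f\times\hat\partial^\infty g$. For $\zeta=(z,y)$,

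$$\hat\partial(\zeta\Xi)(\bar x,0)=(z+\hat\partial(yF)(\bar x))\times\{yE\}.$$

If this set contains $0$ and $\zeta\in\hat\partial^\infty\theta$, then $y\in M^\infty(\bar x,u)$ and $yE=0$. Hence $y=0$, and then $z=0$. So (2.1) applies and gives both conclusions. ■

PROPOSITION 2.2. (Bates [2]; see also [12].) Let $\Psi$ map an open subset of $R^N$ into $R^d$, $d\ge2$, and be smooth of order $(N-d+2)/2$. Then the image of the set where $\operatorname{rank}\nabla\Psi\le d-2$ is null.

For $N\le d$ this is contained in the $C^1$ case of Sard's theorem.

PROPOSITION 2.3. (See [3].) Let $g$ be lower semicontinuous and semialgebraic, and let $k\ge2$. Then $\operatorname{dom}g$ has a finite partition into $C^k$ manifolds $S$ such that $g|_S$ is $C^k$ and

$$\hat\partial g(w)\subset\nabla_Sg(w)+N_S(w),\qquad \hat\partial^\infty g(w)\subset N_S(w)\qquad\text{for } w\in S.$$

Here $\nabla_Sg$ is the gradient along $S$, and $N_S(w)$ is the normal space.

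PROPOSITION 2.4. (Cf. [16, Chapter IX].) Let $p:R^d\to R\cup\{+\infty\}$ be lower semicontinuous and let $e\ne0$. Then the following set is null:

$$A:=\Big\{u\in\operatorname{dom}p\ \Big|\ \lim_{t\downarrow0}\frac{p(u+te)-p(u)}{t}=-\infty\Big\}.$$

*Proof.* For positive integers $L,j$, let $A_{L,j}$ be the set of $u\in\operatorname{dom}p$ with

$$\sup_{0<t<1/j}\,[p(u+te)+Lt]\le p(u).$$

Both sides are lower semicontinuous in $u$, so $A=\bigcap_L\bigcup_jA_{L,j}$ is a Borel set. By Fubini's theorem we may assume $d=1$ and $e=1$.

Then $A$ is a countable union of sets $T=A\cap A_{1,j}\cap J$, with $J$ an interval shorter than $1/j$. The restriction $p|_T$ is decreasing, so it has a finite nonincreasing extension to $\operatorname{co}T$. All but countably many points of $T$ are limits from the right of points of $T$. At these points the extension has no finite derivative. Lebesgue's theorem on monotone functions shows that $T$ is null. ■

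## 3. BASIC THEOREMS ON PERTURBATIONS ALONG LINES

Calmness bounds the optimal value from below at all nearby parameters. On a line it is enough to have such a bound along one sequence on each side, because two points enclose an interval. Proposition 2.4 supplies these sequences almost everywhere.

THEOREM 3.1. Let $P:R^n\times R^d\to R\cup\{+\infty\}$ be lower semicontinuous and let $e\in R^d$ be nonzero. For almost every $u$, the function $Q(x,t)=P(x,u+te)$ has the following property: for each local minimizer $\bar x$ of $P(\cdot,u)$,

$$\exists\,\eta\in R\ \text{ with }\ (0,\eta)\in\hat\partial Q(\bar x,0). \tag{3.1}$$

*Proof.* For each rational ball $B$, the function $p_B(u)=\min_{x\in B}P(x,u)$ is lower semicontinuous and nowhere $-\infty$. Take $u$ outside the null sets given by proposition 2.4 for all the functions $p_B$ and both directions $\pm e$.

Let $\bar x$ be a local minimizer, with value $\mu$. Choose $B$ with $\bar x\in\operatorname{int}B$ and $p_B(u)=\mu$. By the choice of $u$, there are $L\ge0$ and sequences $t_k^-\uparrow0$, $t_k^+\downarrow0$ such that

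$$p_B(u+t_k^\pm e)>\mu-L|t_k^\pm|. \tag{3.2}$$

Let $(x^k,t_k)$ minimize

$$Q(x,t)+L|t|+|x-\bar x|^2 \tag{3.3}$$

over $B\times[t_k^-,t_k^+]$. Comparison with $(\bar x,0)$ shows that the minimum is at most $\mu$. Hence $t_k^-<t_k<t_k^+$ by (3.2). Furthermore

$$p_B(u+t_ke)\le Q(x^k,t_k)\le\mu-|x^k-\bar x|^2 .$$

Since $t_k\to0$ and $p_B$ is lower semicontinuous, it follows that $x^k\to\bar x$ and $Q(x^k,t_k)\to\mu$.

For large $k$, therefore, $(x^k,t_k)$ is an unconstrained local minimizer of (3.3). Thus

$$(2(\bar x-x^k),\eta_k)\in\hat\partial Q(x^k,t_k)\quad\text{for some }|\eta_k|\le L.$$

Any cluster point $\eta$ of $\{\eta_k\}$ satisfies (3.1). ■

COROLLARY 3.1.1. If $d=1$, then for almost every $u$, each local minimizer $\bar x$ of $P(\cdot,u)$ satisfies $(0,y)\in\hat\partial P(\bar x,u)$ for some $y$.

*Proof.* Take $e=1$. ■

*Remark 3.1.* Corollary 3.1.1 gives the conclusion of [14, theorem 5.1] without either of its alternative hypotheses. It also bears on [14, theorem 8.4], which asserts a multiplier rule under a qualification, (8.13) there, involving $x$ and $u$ jointly. As printed, that assertion fails for the problem of minimizing $x$ subject to $x^2+u=0$ at $u=0$. Corollary 3.1.1 and the estimate in the proof of [14, theorem 8.3] show that it holds for almost every $u$ when $u$ is a scalar. By theorem 7.3 below, even this fails with two parameters.

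THEOREM 3.2. For almost every $u$, one has $M(\bar x,u)\neq\emptyset$ at each local minimizer $\bar x$ of $(P_u)$ that satisfies

$$\exists\,e\neq0\ \text{ such that no nonzero } y\in M^\infty(\bar x,u) \text{ has } y\cdot e=0. \tag{3.4}$$

If $f$ depends on a further finite-dimensional parameter $v$ and is lower semicontinuous in $(x,v)$, the same holds for almost every $(u,v)$.

*Proof.* Apply theorem 3.1 to $P(x,u)=f(x)+g(F(x)+u)$ for every rational $e\ne0$. When $v$ is present, use the parameter $(u,v)$ and the directions $(e,0)$. Discard the resulting countable union of null sets.

The compact set $\hat\partial(yF)(\bar x)$ is Lipschitzian in $y$ for the Hausdorff distance, so $M^\infty(\bar x,u)$ is a closed cone. The vectors $e$ that serve in (3.4) therefore form an open set, and we may take $e$ rational. Now (3.1) and proposition 2.1, with the single column $E=e$, give an element of $M(\bar x,u)$. ■

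Condition (3.4) holds whenever $M^\infty(\bar x,u)$ lies in a line or in a pointed closed convex cone. Every other closed convex cone contains a *half-plane*, meaning a set $Ra+R_+b$ with $a,b$ linearly independent.

COROLLARY 3.2.1. Let $p:R^d\to R\cup\{+\infty\}$ be lower semicontinuous. At almost every $u\in\operatorname{dom}p$, either $\partial p(u)\neq\emptyset$ or $\partial^\infty p(u)$ contains a half-plane.

*Proof.* Take $f=0$, $F=0$ and $g=p$. Then $M=\hat\partial p(u)$ and $M^\infty\subset\partial^\infty p(u)$. ■

## 4. LAGRANGE MULTIPLIER RULES

We now remove condition (3.4) under either of two hypotheses on the data.

**(H1)** The function $g$ is proper and convex, and the affine hull of its domain has codimension $m$. Either $m\le1$, or the component of $F$ orthogonal to this affine hull is smooth of order $(n-m+2)/2$.

**(H2)** The function $g$ is semialgebraic, and $F$ is smooth of order $n/2$.

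THEOREM 4.1. Let $f$ be locally Lipschitzian, and suppose (H1) or (H2) holds. Then for almost every $u$, one has $M(\bar x,u)\ne\emptyset$ at every local minimizer $\bar x$ of $(P_u)$. Under (H1) with $m\le1$, the function $f$ need only be lower semicontinuous.

The same statements hold for almost every $(u,v)\in R^d\times R^n$ when $f(x)$ is replaced by $f(x)-v\cdot x$.

*Proof.* We carry $v$ along. Deleting it throughout proves the assertions for $(P_u)$.

Assume first (H2). Apply proposition 2.3 with $k\ge\max\{2,n\}$, and let $S$ be the manifold containing $\bar w=F(\bar x)+u$. Since $\hat\partial^\infty f(\bar x)=\{0\}$,

$$M^\infty(\bar x,u)\subset\{y\in N_S(\bar w)\mid y\nabla F(\bar x)=0\}. \tag{4.1}$$

Define $\Psi(x,w)=w-F(x)$ on $R^n\times S$, so that $\Psi(\bar x,\bar w)=u$. The right side of (4.1) is the orthogonal complement of the range of $\nabla\Psi(\bar x,\bar w)$.

If $S$ has codimension $j\le1$, this space has dimension at most one. If $j\ge2$, proposition 2.2 applies to $\Psi$ in countably many charts, because the order it requires is $(n-j+2)/2\le n/2$. For almost every $u$ the space then again has dimension at most one. Theorem 3.2 finishes this case.

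Assume now (H1). After a rotation and a translation we may write $R^d=R^l\times R^m$ and

$$u=(a,b),\qquad F=(G,H),\qquad g(w,w')=g_0(w)+\delta_{\{0\}}(w'), \tag{4.2}$$

where $\operatorname{dom}g_0$ has interior points in $R^l$. We first show that the problem is almost always calm with respect to $a$ alone, by a version of Clarke's monotonicity argument. This step is vacuous if $l=0$.

Choose $w_0$, $\rho>0$ and $\gamma$ such that $g_0(w)\le\gamma$ when $|w-w_0|\le3\rho$. Let $B$ be a rational ball with $\operatorname{diam}G(B)\le\rho$, and set

$$p(a,b,v)=\min\{f(x)-v\cdot x+g_0(G(x)+a)\mid x\in B,\ H(x)+b=0\}.$$

This function is lower semicontinuous. We write $p(a)$ when $(b,v)$ is fixed.

Cover $R^l$ by countably many open balls $U$ of diameter $\rho$. For each $U$, choose $x_0\in B$ and $a_0\in U$ with $e:=w_0-G(x_0)-a_0\ne0$. Choose also $c\ge0$ with $\gamma-g_0\le c$ on the bounded set $G(B)+U$. If $w$ lies in this set and $|z|\le\rho$, then $|w+e+z-w_0|\le3\rho$. For $0<t<1$, convexity gives

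$$g_0(w+t(e+z))\le(1-t)g_0(w)+t\gamma\le g_0(w)+ct.$$

Consequently

$$p(a+t(e+z))\le p(a)+ct\qquad\text{for } a\in U,\ |z|\le\rho,\ 0<t<1. \tag{4.3}$$

In particular, $t\mapsto p(a+te)-ct$ is nonincreasing while $a+te\in U$. Consider the Borel set of $(a,b,v)\in\operatorname{dom}p$, with $a\in U$, at which $[p(a+te)-p(a)]/t$ is unbounded below as $t\downarrow0$ through rationals. This set is null by the theorems of Lebesgue and Fubini.

At any other point of $\operatorname{dom}p$ with $a\in U$, there is $K_0\ge0$ such that $p(a+te)\ge p(a)-K_0t$ for small rational $t>0$. Given $a'\ne a$ near $a$, take a rational $t$ between $|a'-a|/\rho$ and $2|a'-a|/\rho$. Applying (4.3) at $a'$ with $z=(a-a')/t$, we get

$$p(a')\ge p(a+te)-ct\ge p(a)-K|a'-a| \tag{4.4}$$

for any integer $K\ge2(K_0+c)/\rho$. We discard the exceptional sets for all $B$ and $U$.

Now let $\bar x$ be a local minimizer, and put $\bar w=G(\bar x)+a$. Choose $B$ as above so that $\bar x\in\operatorname{int}B$ and $\bar x$ is a minimizer over $B$. Substituting $a'=w-G(x)$ in (4.4) shows that $(\bar x,\bar w)$ is a local minimizer of $\tilde f+\tilde g_K(\tilde F+u)$, where

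$$\begin{gathered}
\tilde f(x,w)=f(x)-v\cdot x+g_0(w),\qquad \tilde F(x,w)=(G(x)-w,\,H(x)),\\
\tilde g_K(\xi,\xi')=K|\xi|+\delta_{\{0\}}(\xi').
\end{gathered}$$

As $K$ ranges over the positive integers, these are countably many families of problems. We also discard the null sets that theorem 3.2 assigns to them.

Every singular multiplier of the new problem has the form $(0,y'')\in R^l\times R^m$. If $m\le1$, these vectors lie in a line. If $m\ge2$, then $f$ is locally Lipschitzian, so they also satisfy $y''\nabla H(\bar x)=0$. Since $H(\bar x)=-b$, proposition 2.2 shows that for almost every $b$ they again lie in a line.

Thus (3.4) holds, and the new problem has a multiplier $y=(y',y'')$. Its defining condition reads

$$0\in\hat\partial f(\bar x)-v+\hat\partial(yF)(\bar x),\qquad 0\in\partial g_0(\bar w)-y'.$$

By (4.2), the second relation says that $y\in\partial g(F(\bar x)+u)$. So $y$ is a multiplier of the original problem. ■

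COROLLARY 4.1.1. Let $f_0,\dots,f_{l+m}$ be locally Lipschitzian on $R^n$, and consider the problem

$$\text{minimize } f_0(x)\ \text{ subject to }\ f_i(x)+u_i\ \begin{cases}\le0&\text{for } i=1,\dots,l,\\=0&\text{for } i=l+1,\dots,l+m.\end{cases} \tag{4.5}$$

If $m\ge2$, suppose $f_{l+1},\dots,f_{l+m}$ are smooth of order $(n-m+2)/2$. Then for almost every $u$, each local minimizer $\bar x$ admits a vector $y$ such that

$$0\in\hat\partial f_0(\bar x)+\hat\partial\Big(\sum_{i\ge1}y_if_i\Big)(\bar x),$$

with $y_i\ge0$ and $y_i(f_i(\bar x)+u_i)=0$ for $i\le l$. If $m\le1$, one may also impose $x\in D$ for an arbitrary closed set $D$, replacing $f_0$ by $f_0+\delta_D$.

*Proof.* Let $g$ be the indicator of $(-\infty,0]^l\times\{0\}^m$. ■

## 5. A CHAIN RULE

Chain rules that need no qualification usually take subgradients of the outer function at points merely close to the values of the inner mapping; see [5]. For almost every shift, that error can be removed at all points at once.

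THEOREM 5.1. Suppose (H1) or (H2) holds, and let $\varphi_u(x)=g(F(x)+u)$. For $x\in\operatorname{dom}\varphi_u$, let $V_u(x)$ be the set of limits of sequences $v^k$ such that

$$v^k\in\hat\partial(y^kF)(x^k),\quad y^k\in\hat\partial g(F(x^k)+u),\quad x^k\to x,\quad\varphi_u(x^k)\to\varphi_u(x).$$

Then for almost every $u$,

$$\hat\partial\varphi_u(x)\subset V_u(x)\qquad\text{for all }x\in\operatorname{dom}\varphi_u. \tag{5.1}$$

If $g$ is convex and $F$ is $C^1$, equality holds in (5.1).

*Proof.* Take $u$ for which theorem 4.1 holds with every objective $f(x)=r|x-c|^2$, where $r$ is a positive integer and $c$ is rational. By a diagonal argument, it suffices to show that $V_u(x)$ contains each proximal subgradient $v$ of $\varphi_u$ at $x$.

For a large integer $r$ and $c=x+v/(2r)$, the point $x$ is the only minimizer of $\varphi_u+r|\cdot-c|^2$ over some closed ball centered at $x$. Take rational $c^k\to c$, and let $x^k$ minimize $\varphi_u+r|\cdot-c^k|^2$ over that ball. Comparison with $x$, together with lower semicontinuity, gives $x^k\to x$ and $\varphi_u(x^k)\to\varphi_u(x)$.

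For large $k$, then, $x^k$ is an unconstrained local minimizer. Theorem 4.1 gives $y^k\in\hat\partial g(F(x^k)+u)$ with

$$v^k:=2r(c^k-x^k)\in\hat\partial(y^kF)(x^k).$$

Since $v^k\to v$, this proves (5.1).

Conversely, let $g$ be convex and $F$ be $C^1$. If $y\in\partial g(F(x)+u)$, then $\varphi_u-yF$ has a minimum at $x$, so $y\nabla F(x)\in\hat\partial\varphi_u(x)$. Passing to limits gives the opposite inclusion. ■

## 6. GENERIC QUALIFICATION AND SECOND-ORDER CONDITIONS

Once multipliers are known to exist, the optimality conditions form a system with as many equations as unknowns. Such a system needs very little smoothness to be generically nondegenerate. In this section $M$ and $M^\infty$ refer to the problem

$$\text{minimize } f(x)-v\cdot x+g(F(x)+u), \tag{$P_{u,v}$}$$

and $p_B(u,v)$ denotes its optimal value over a closed ball $B$.

THEOREM 6.1. Let $f$ and $F$ have locally Lipschitzian derivatives, and suppose (H1) or (H2) holds. For almost every $(u,v)$, each local minimizer $\bar x$ of $(P_{u,v})$ has the following properties.

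(i) The constraint qualification holds at $\bar x$, and there is exactly one multiplier $\bar y$.

(ii) For every sufficiently small closed ball $B$ centered at $\bar x$, the point $\bar x$ is the only minimizer over $B$, and $p_B(\cdot,v)$ is strictly differentiable at $u$ with gradient $\bar y$.

*Proof.* Under (H1), let $\Gamma$ be the graph of $\partial g$. It is a $d$-dimensional Lipschitz manifold by Minty's parametrization [15, 12.15 and 12.17]. Under (H2), let $\Gamma$ range over the finitely many $d$-dimensional $C^1$ manifolds

$$\{(w,y)\mid w\in S,\ y\in\nabla_Sg(w)+N_S(w)\}$$

obtained from proposition 2.3. In either case the mapping

$$\Phi(x,w,y)=(w-F(x),\ \nabla f(x)+y\nabla F(x)) \tag{6.1}$$

is locally Lipschitzian from $R^n\times\Gamma$ to $R^d\times R^n$, and these spaces have the same dimension. By the area formula, almost every $(u,v)$ has an at most countable preimage. Take such a pair for which theorem 4.1 also holds.

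Let $\bar w=F(\bar x)+u$. Using the manifold $\Gamma$ that lies over $\bar w$, put

$$Y=\{y\mid(\bar w,y)\in\Gamma,\ \Phi(\bar x,\bar w,y)=(u,v)\}.$$

This set is convex, is at most countable, and contains $M\ne\emptyset$. Hence $Y=M=\{\bar y\}$. Moreover $Y+M^\infty\subset Y$. Under (H2) this follows from proposition 2.3. Under (H1) it holds because $\hat\partial^\infty g(\bar w)$ is the normal cone to $\operatorname{dom}g$ at $\bar w$. Thus $M^\infty=\{0\}$, which proves (i).

For a rational ball $B$, the function $p_B(u,\cdot)$ is either identically $+\infty$ or finite and concave. In the second case each minimizer $x$ furnishes the supergradient $-x$. The minimizer is therefore unique wherever the partial derivatives in $v$ exist, which is outside a Borel null set of pairs $(u,v)$. After these sets are discarded, every local minimizer is the only minimizer over all small closed balls $B$ centered at it.

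For such a ball, let $P(x,u)$ be the objective of $(P_{u,v})$ plus $\delta_B(x)$, and let $p=p_B(\cdot,v)$. By [14, theorem 3.1], each $\eta\in\hat\partial p(u)$ satisfies $(0,\eta)\in\hat\partial P(\bar x,u)$, and likewise for singular subgradients. Proposition 2.1 with $E=I$ now gives

$$\hat\partial p(u)\subset\{\bar y\},\qquad\hat\partial^\infty p(u)=\{0\}.$$

Hence $p$ is Lipschitzian near $u$ with $\partial p(u)=\{\bar y\}$ [14, proposition 2.1]. This is strict differentiability [7, proposition 2.2.4]. ■

COROLLARY 6.1.1. In problem (4.5), replace $f_0(x)$ by $f_0(x)-v\cdot x$ and let all the functions be $C^2$. If $m\ge2$, suppose also that the equations are smooth of order $(n-m+2)/2$. Then for almost every $(u,v)$, at every local minimizer:

- the gradients of the active constraints are linearly independent;
- the multipliers of the active inequalities are positive;
- the Hessian of the Lagrangian is positive definite on the common null space of the active gradients.

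In particular, $C^2$ data suffice if $m\le1$ or $n\le m+2$.

*Proof.* The part of $\Gamma$ on which $w_i=y_i=0$ for some $i\le l$ has dimension less than $d$. It contributes a null set to the range of (6.1).

The rest of $\Gamma$ consists of finitely many relatively open polyhedra, one for each active index set $I$. On each of them, $\Phi$ is a $C^1$ function of the $n+d$ variables $x$, $(y_i)_{i\in I}$ and $(w_i)_{i\notin I}$. By Sard's theorem in equal dimensions, almost every $(u,v)$ is a regular value.

By theorem 4.1, for almost every $(u,v)$, each local minimizer gives a point of $\Phi^{-1}(u,v)$. Regularity there means that

$$\begin{pmatrix}\nabla_x^2L&A^T\\A&0\end{pmatrix}$$

is nonsingular, where $L$ is the Lagrangian and the rows of $A$ are the active gradients. Hence these rows are independent, and $\nabla^2_xL$ is nondegenerate on $\ker A$. The usual second-order necessary condition makes it positive semidefinite on $\ker A$, so it is positive definite there. ■

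COROLLARY 6.1.2. Let $g=\delta_C$ and $F$ satisfy the hypotheses of theorem 6.1. For almost every $u$, the constraint qualification holds on a dense subset of $\{x\mid F(x)+u\in C\}$.

*Proof.* Take $f(x)=|x|^2/2$. The global minimizers of $(P_{u,v})$ are then the feasible points nearest to $v$. For almost every $u$, theorem 6.1 applies to a dense set of vectors $v$. ■

## 7. SHARPNESS OF THE HYPOTHESES

The argument of section 3 fails in the plane because steep descent can take place along a null set of curves. We first use this to show that the half-plane in corollary 3.2.1 is exactly the right obstruction. We do not determine which nonconvex cones have the corresponding property.

THEOREM 7.1. Let $\mathcal K\subset R^d$ be a closed convex cone containing a half-plane. There is a lower semicontinuous function $p$ such that, for almost every $u$ in a nonempty open set, $p(u)$ is finite, $\partial p(u)=\emptyset$ and $\partial^\infty p(u)\subset\mathcal K$.

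*Proof.* First let $d=2$ and $\mathcal K=\{y\mid y_2\le0\}$. Let $\Omega$ be the compact space of nested sequences $\omega=(S_0\supset S_1\supset\cdots)$ of closed dyadic squares, where $S_0=[0,1]^2$ and $S_j$ has side $2^{-j}$.

Define $c_\omega:[0,1]\to R^2$ as follows. At $2^{-j}$ its value is the center of $S_j$, it is affine between consecutive such points, and $c_\omega(0)$ is the common point of the squares. Then $c_\omega$ has Lipschitz constant at most $1$. Put

$$\gamma_\omega(t)=c_\omega(t^3)+(0,t^2),\qquad p(u)=\min\{-t\mid\omega\in\Omega,\ 0\le t\le1,\ \gamma_\omega(t)=u\},$$

with $p(u)=+\infty$ if there is no such pair $(\omega,t)$. Since $\gamma$ is jointly continuous on a compact space, $p$ is lower semicontinuous.

The points $\gamma_\omega(0)$ fill $S_0$, whereas the points $\gamma_\omega(t)$ with $t>0$ lie on countably many smooth arcs. Thus $p=0$ almost everywhere on $S_0$.

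Let $y$ be a proximal subgradient at a point $\gamma_\omega(t)$ where $p=-t>-1$. For $t'>t$ we have $p(\gamma_\omega(t'))\le-t'$. Hence the right derivative of $\gamma_\omega$ satisfies $y\cdot\gamma_\omega'(t)\le-1$, and so

$$2ty_2-3t^2|y|\le-1.$$

It follows that

$$t>0,\qquad|y|\ge1/(5t),\qquad y_2\le\tfrac32t|y|.$$

In the limits that define subgradients at a point where $p=0$, one has $t\to0$. At every such point, therefore, $\hat\partial p=\emptyset$ and $\hat\partial^\infty p\subset\mathcal K$. Formula (1.2) gives the assertion.

For a general cone $\mathcal K\supset Ra+R_+b$, use the function $u\mapsto p(a\cdot u,-b\cdot u)$ together with (2.1) and (1.2). ■

*Remark 7.1.* Take $f$ to be this planar function $p$, with $F(x)=-x$ and $g=\delta_{\{0\}}$. It follows that for $m=2$ one cannot allow lower semicontinuous $f$ in theorem 4.1, even when the equations are linear.

The smooth examples come from a single construction. Fix integers $\nu\ge1$ and $N\ge2$. Divide the cube $T_0=[0,1]^\nu$ into $N^\nu$ equal cells, and in each cell take the concentric closed cube with one third of its side. These are the *children* of $T_0$. Repeat the procedure in each child.

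Cubes of generation $j$ have side $r_j=(3N)^{-j}$. Write $T^*$ for the parent of $T$, with $T_0^*=T_0$. Let $\Lambda$ be the Cantor set of points that lie in cubes of all generations.

LEMMA 7.2. Suppose points $c_T\in R^2$ satisfy $|c_T-c_{T^*}|\le Cr_j^\sigma$ for all cubes $T$ of generation $j$, where $\sigma>1$. Then there is a mapping $\Theta:R^\nu\to R^2$, smooth of every order $s<\sigma$, with the following properties.

(i) If $x\in\Lambda$ lies in $T_0\supset T_1\supset\cdots$, then $\Theta(x)=\lim c_{T_j}$ and $\nabla\Theta(x)=0$.

(ii) If $x\notin\Lambda$, then $\Theta(x)$ lies on one of the segments $[c_{T^*},c_T]$.

*Proof.* By rescaling one fixed $C^\infty$ function, choose $\chi_T$ with values in $[0,1]$, equal to $1$ on $T$, and supported in the concentric cube of twice the side. For the children of a given cube, these supports are disjoint and lie in the interior of the parent. Put

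$$\Theta=c_{T_0}+\sum_{j\ge1}\Theta_j,\qquad\Theta_j=\sum_{T\text{ of generation }j}(c_T-c_{T^*})\chi_T .$$

The $i$th derivatives of $\Theta_j$ are $O(r_j^{\sigma-i})$. For $1<s<\sigma$, its Hölder norm of order $s$ is therefore $O(r_j^{\sigma-s})$, and these norms are summable.

Each $\Theta_j$ is constant near each point of $\Lambda$, and the series telescopes there. This gives (i). If $x\in T_0\setminus\Lambda$, let $T'$ be the last cube containing $x$. Then $\Theta(x)=c_{T'}+\chi_T(x)(c_T-c_{T'})$ for some child $T$ of $T'$. Outside $T_0$ we have $\Theta=c_{T_0}$. This gives (ii). ■

THEOREM 7.3. Let $g$ be any proper, lower semicontinuous, convex function whose domain has codimension $m$, where $n>m\ge2$. Let $1<s<(n-m+2)/2$. There is a mapping $F$, smooth of order $s$, such that for almost every $u$ in a nonempty open set,

$$g(F(x)+u)<\infty\ \text{ at exactly one point }\bar x,\qquad\text{and}\qquad \frac{\partial F}{\partial x_1}(\bar x)=0. \tag{7.1}$$

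With $f(x)=x_1$, the conclusions of theorems 4.1, 5.1 and 6.1 all fail. In particular, for $n\ge3$ the order $n/2$ in (H2) cannot be lowered.

*Proof.* Let $\nu=n-m+2$, and let $N$ be a perfect square. Associate $T_0$ with $[0,1]^2$. Inductively, match the $N^\nu$ children of each cube with the $N^\nu$ equal subsquares of its square. Let $c_T$ be the center of the square associated with $T$. Lemma 7.2 applies with

$$\sigma=\frac\nu2\cdot\frac{\log N}{\log 3N},$$

which exceeds $s$ when $N$ is large.

Almost every point of $[0,1]^2$ lies on no side of any of the squares and on none of the countably many segments $[c_{T^*},c_T]$. Such a point has exactly one preimage under $\Theta$. That preimage belongs to $\Lambda$, so $\nabla\Theta$ vanishes there.

In the coordinates (4.2), take

$$G=0,\qquad H(x)=(\Theta(x_1,\dots,x_\nu),\,x_{\nu+1},\dots,x_n).$$

Then (7.1) holds for almost every $(a,b)$ with $a\in\operatorname{int}\operatorname{dom}g_0$ and $-(b_1,b_2)\in(0,1)^2$.

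The point $\bar x$ solves $(P_{u,v})$ for every $v$, but it has no multiplier unless $v_1=1$. Also $\hat\partial\varphi_u(\bar x)=R^n$, whereas every element of $V_u(\bar x)$ has first coordinate zero. For the assertion about (H2), take $g=\delta_{\{0\}}$ on $R^2$. ■

The last theorem shows that corollary 4.1.1 cannot be obtained by verifying either hypothesis of [14, theorem 5.2] almost everywhere.

THEOREM 7.4. Let $n>m\ge1$ and $1<s<n-m+1$. There is a problem (4.5), with $l=0$ and data smooth of order $s$, that has the following property. For almost every $u$ in a nonempty open set, it has a global minimizer at which both calmness and the constraint qualification fail.

*Proof.* Let $\nu=n-m+1$. Choose $\beta\in(0,1)$ and a power $N$ of $2$ such that

$$\sigma:=\beta\nu\,\frac{\log N}{\log3N}>s.$$

The function

$$W(t)=\sum_{i\ge0}2^{-\beta i}\operatorname{dist}(2^it,\mathbb Z)$$

is $\beta$-Hölder. Associate $T_0$ with $I_{T_0}=[0,1]$, and match the children of each $T$ with the $N^\nu$ equal subintervals of $I_T$. Put

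$$c_T=\Big(\text{midpoint of }I_T,\ \max_{I_{T^*}}W\Big).$$

Lemma 7.2 gives a mapping $\Theta=(h,f_0)$, smooth of order $s$.

Each segment $[c_{T^*},c_T]$ lies over $I_{T^*}$ at height at least $\max_{I_{T^*}}W$. Hence $f_0\ge W\circ h$ everywhere, with equality on $\Lambda$. Also $h(\Lambda)=[0,1]$.

Let $t\in(0,1)$ not be a dyadic rational, and let $\bar x$ be the unique point of $\Lambda$ with $h(\bar x)=t$. Then $\bar x$ minimizes $f_0$ subject to $h=t$. The constraint qualification fails because $\nabla h(\bar x)=0$.

The positive number $\operatorname{dist}(2^it,\mathbb Z)$ doubles at each step while it is less than $1/4$. It is therefore at least $1/4$ for infinitely many $i$. For such $i$, consider the dyadic interval of length $2^{-i}$ containing $t$. The terms of $W$ with index less than $i$ are affine on it, and the remaining terms are nonnegative and vanish at its endpoints. One endpoint $t_i$ must then satisfy

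$$W(t_i)\le W(t)-\tfrac14\,2^{-\beta i}.$$

Choose $x^i\in\Lambda$ with $h(x^i)=t_i$. By compactness and the uniqueness of $\bar x$, we have $x^i\to\bar x$ along these indices. But

$$\frac{f_0(x^i)-f_0(\bar x)}{|t_i-t|}\le-\tfrac14\,2^{(1-\beta)i}\to-\infty,$$

so calmness fails. For $m>1$, use the coordinates $x_{\nu+1},\dots,x_n$ as the remaining constraint functions. ■

*Remark 7.2.* Finite dimensionality is essential when an arbitrary closed set $D$ is allowed in corollary 4.1.1. Let $\{q_k\}$ enumerate the rationals, and let $\{e_k\}$ be the standard basis of $\ell^2$. In $R\times R\times\ell^2$, consider the closed set

$$D=\{(q,0,0)\mid q\in R\}\cup\{(q_k,t,t^2e_k)\mid k\ge1,\ t\ge0\}.$$

Minimize $-t$ over $(q,t,z)\in D$ subject to $q=u$. For irrational $u$, the only feasible point is $(u,0,0)$. The vector $(0,1,0)$ belongs to Clarke's tangent cone to $D$ there, because the $q_k$ are dense and the curves have derivative $(0,1,2te_k)$. Hence $(-y,1,0)$ belongs to Clarke's normal cone for no $y$, and no multiplier exists.
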